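# Exact Differentially Private Ordinary Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear model with homoscedastic Gaussian noise, the $t$- and $F$-statistics of Ordinary Least Squares (OLS) have known distributions at every sample size. We show that differential privacy can leave these distributions unchanged. Our $(\epsilon,\delta)$-differentially private algorithm either refuses to answer, with a probability that does not depend on the unknown parameters, or publishes a synthetic dataset that follows the same linear model *exactly*. This holds for every design, every coefficient vector and every noise level.

If the $n\times p$ design has integer entries of size $\mathrm{poly}(n)$, then with high probability the synthetic data have at least the Gram matrix and the sample size of the real data with $\tilde O(p^{3/2}/\epsilon+p/\epsilon^2)$ rows deleted. No condition on rank, leverage or singular values is needed. For $n\gtrsim p^2/\epsilon^2$ and small $\delta$, this loss is optimal among exact releases up to logarithmic factors. Lastly, when $\delta<1/n$, every exact release is uninformative about the coefficients with positive probability, and no private estimator of a Gaussian mean has bounded mean squared error over the real line.

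## 1 Introduction

Most work on differentially private linear regression measures the distance between the private estimate and the least-squares estimate. A user of OLS needs more than that. Under the model $y\sim\mathcal N(X\beta,\sigma^2I)$, confidence intervals and $p$-values come from distributions that are known exactly, whatever $X$, $\beta$ and $\sigma$ are. Noise, clipping and outlier removal all change these distributions.

Sheffet (2017) asked how much of this theory survives a single private release of the data. He showed that when the least singular value of $[X;y]$ is large compared with the row norms, a Gaussian Johnson–Lindenstrauss projection to $r$ rows gives $t$-values that are approximately $T_{r-p}$-distributed. The approximation factor is $e^a$, where $a=(r-p)/(n-p)$, and the intervals widen by a factor of about $1/\sqrt a$. So the guarantee is accurate only when most of the sample is given up. Without the singular value condition, his algorithm adds a ridge penalty and no $t$-values are obtained. He left open the problem of a non-asymptotic distribution theory that accounts for the randomness of the private estimator.

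We show that the classical theory itself can serve. Our algorithm protects both features and labels, and publishes a dataset $(\tilde X,\tilde y)$ with $\tilde y\mid\tilde X\sim\mathcal N(\tilde X\beta,\sigma^2I)$. Any number of analysts can run unmodified OLS on it. The price is the deletion of a number of rows that grows only polylogarithmically with $n$.

**The Algorithms.** The basic step rotates the residuals at random, spends $p$ of them as noise on $\hat\beta$, publishes the squared length of most of the rest, and hides the remainder (Algorithm 1). This step is exact, and it is private as long as there are no outliers. Privacy on all inputs requires removing outliers (Algorithm 2). That destroys exactness, because Gaussian data sometimes contain outliers too.

Our main idea is to cancel this selection bias (Algorithm 3). When no row was removed, the algorithm occasionally runs the basic step *backwards*. It constructs a dataset with outliers that could have produced the same output, and refuses if the selection rule would indeed have removed those outliers. The mass lost to these refusals matches, output by output, the mass added by runs that did remove outliers. Both masses are tiny, so privacy is unaffected. Algorithm 4 prepares an arbitrary design for this procedure.

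**Our Contribution and Organization.** Section 3 gives the exact release for well-spread designs. Section 4 gives the main theorem. The release is exact on every design, and on integer designs with row norms at most $B$ it loses
$$\tilde O\big((p\log (Bn))^{3/2}/\epsilon+p\log (Bn)/\epsilon^2\big)$$
rows with high probability. Section 5 shows that both terms are necessary for exact releases, up to logarithms, once $n\gtrsim p^2/\epsilon^2$ and $\delta\lesssim\epsilon/\sqrt p$. It also shows that an exact release that is always informative requires $\delta\ge1/n$. This is precisely the privacy level of publishing a random row. The proofs are in the appendices.

**Discussion.** Karwa and Vadhan (2018) give conservative finite-sample intervals for a Gaussian mean. Private inference for regression has been calibrated by simulation or asymptotics (Barrientos et al., 2019; Alabi and Vadhan, 2022; Ferrando et al., 2022), and so has inference from synthetic regression data (Lin et al., 2025). Brown et al. (2024) release $\hat\beta$ plus Gaussian noise when leverages and residuals are bounded, but the noise covariance depends on the unreleased design. Asi et al. (2025) and Brown et al. (2026) estimate a single parameter. Private Gaussian samplers (Ghazi et al., 2023; Zare Moayedi et al., 2026) take i.i.d. input and allow an error in total variation. To our knowledge, no earlier private release preserves the linear model exactly, beyond publishing about $\delta n$ raw rows.

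Several ingredients are known. Algorithm 1 is the kind of randomization used to compare linear normal experiments (Hansen and Torgersen, 1974). Algorithm 2 combines stable histograms, as used by Karwa and Vadhan, with Huber regression and Propose-Test-Release (Dwork and Lei, 2009). The backward run resembles the sampling scheme of Karp and Luby (1983). Algorithm 4 is a supporting step that draws on outlier removal (Dunagan and Vempala, 2004), private preconditioning and ellipsoid fitting (Kamath et al., 2019; Mahpud and Sheffet, 2025; Mahpud et al., 2026), tree counters (Dwork et al., 2010; Chan et al., 2011) and per-row privacy accounting (Feldman and Zrnic, 2021).

Our exactness statements assume Gaussian noise and exact real arithmetic. We have not optimized constants and make no claim about practical performance.

## 2 Preliminaries and OLS Background

**Notation.** A dataset $D=(X,y)$ has rows $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. We write $X_S$ for the rows in $S$ and $D_{-J}$ for $D$ without the rows in $J$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order.

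Unless stated otherwise, $\epsilon\in(0,1]$ and $\delta,\nu\in(0,\frac12)$, where $\nu$ is a failure probability. Put
$$L=\lceil C_0\ln(n/(\delta\nu))\rceil,\qquad \theta=C_1\sqrt L .$$
The absolute constants are chosen large in the order $C_1$, $C_2$ (introduced below), $C_0$. A probability is *negligible* if it is $O(e^{-L/2})$, and "w.h.p." means outside an event of negligible probability. A union of $n^{O(1)}$ events of probability $O(e^{-L})$ is negligible. The notation $\tilde O$ hides powers of $L$.

**The Sphere.** Let $g$ be uniform on the sphere of radius $\sqrt\rho$ in $\mathbb R^N$. For a fixed vector $w$ and a fixed orthogonal projection $\Pi$ of rank $m\ge L$, standard bounds give, w.h.p.,
$$|w^\top g|=O\big(\|w\|\sqrt{L\rho/N}\big),\qquad \|\Pi g\|^2=\frac{m\rho}{N}\Big(1+O\big(\sqrt{L/m}\big)\Big).\tag{1}$$
For a uniform unit vector $\omega\in\mathbb R^m$, the tail bound of Dasgupta and Gupta (2003) gives
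$$\Pr\big[\omega_1^2+\dots+\omega_j^2\ge 4Lj/m\big]\le e^{\frac j2(1+\ln 4L-4L)}\le e^{-jL}.\tag{2}$$

**Differential Privacy.** Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$, and vice versa. An algorithm is $(\epsilon,\delta)$-differentially private if its output laws are indistinguishable on any two datasets that differ in one row.

We call two laws *close* if they are $(O(\epsilon),\text{negligible})$-indistinguishable. It suffices to prove closeness, since we can rescale $\epsilon$ and increase $C_0$. We use these standard facts.

- Closeness survives post-processing, chains of constant length, and changing an algorithm on an event of negligible probability.
- A set that is negligible under one of two close laws is negligible under the other.
- If the first stages of two computations are close, and the second stages are close for all first-stage outputs outside a negligible set, then the compositions are close.
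- For a statistic of sensitivity $O(\Delta)$, Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ gives close laws. For vectors with that Euclidean sensitivity, so does Gaussian noise of standard deviation $\Delta\sqrt L/\epsilon$.

**Background on OLS.** "The model" means $y\sim\mathcal N(X\beta,\sigma^2I)$ with $X$ fixed and $\sigma>0$. Write $W=X^\top X$. When $W$ is invertible, let $\hat\beta=W^{-1}X^\top y$, $\rho=\|y-X\hat\beta\|^2$ and $N=n-p$. Then $\hat\beta\sim\mathcal N(\beta,\sigma^2W^{-1})$, $\rho\sim\sigma^2\chi^2_N$, and the direction of the residual vector is uniform in the residual space. These three are independent.

**Definition 2.1.** A *release* is a dataset $(\tilde X,\tilde y)$ with $p$ feature columns and any number $r$ of rows. The empty release, written $\perp$, is a *refusal*.

- An algorithm is *exact on $X$* if, under the model, the law of $\tilde X$ does not depend on $(\beta,\sigma)$, and $\tilde y\mid\tilde X\sim\mathcal N(\tilde X\beta,\sigma^2I_r)$ for all $\beta$ and $\sigma$.
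- A release *loses at most $k$ rows* if $r\ge n-k$ and $\tilde X^\top\tilde X\succeq X_S^\top X_S$ for some $S$ with $|S|\ge n-k$.

## 3 Exact OLS over Well-Spread Data

Fix a public $p\times p$ matrix $H\succ0$ and public integers $f\ge1$ and
$$t\ge C_2\big(L\sqrt p/\epsilon+L^3/\epsilon^2\big).$$
We allow $p=0$. In this section and Appendix A, $n$ is the size of the dataset at hand, which is at most the $n$ used to define $L$. A design *fits* if
$$\|x_i\|\le1\text{ for all }i,\qquad W\succeq H+2tI,\qquad m:=N-p-f\ge2t .$$
Taking traces shows that $n\ge t(p+1)$ for such a design.

Our target is an independent pair $b\sim\mathcal N(\beta,\sigma^2H^{-1})$, $v\sim\sigma^2\chi^2_f$. These are the sufficient statistics of a regression with Gram matrix $H$ and $f$ residual degrees of freedom.

> **Algorithm 1 (Thin).** Draw $g=(g_1,g_2,g_3)\in\mathbb R^p\times\mathbb R^f\times\mathbb R^m$ uniformly from the sphere of radius $\sqrt\rho$. With $G=(H^{-1}-W^{-1})^{1/2}$, return
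> $$z=(b,v)=\big(\hat\beta+Gg_1,\ \|g_2\|^2\big).$$

Under the model, $g\sim\mathcal N(0,\sigma^2I_N)$ independently of $\hat\beta$, so $z$ has the target law. The same holds when Thin is run on $D_{-J}$, with that dataset's own $W,\hat\beta,\rho,m$, for any *fixed* set $J$ in
$$\mathcal J=\{J\subseteq[n]:|J|\le 2L/\epsilon\}.$$
We write $W_{-J},\hat\beta_{-J},\rho_{-J}$ for the statistics of $D_{-J}$. The next algorithm chooses $J$ from the data.

> **Algorithm 2 (Select).**
> 1. Assign the rows independently and uniformly to $K=\lceil8L/\epsilon\rceil$ blocks. Draw $U$ uniformly from $[0,1)$. Each block whose OLS variance estimate is defined and positive votes for the bin $[4^{l+U},4^{l+U+1})$, $l\in\mathbb Z$, that contains it. Add $\mathrm{Lap}(1/\epsilon)$ to every nonzero count. If no noisy count exceeds $K/4$, return $\perp$. Otherwise let $s^2$ be the right endpoint of the winning bin. In steps 2–5, measure labels in units of $s$.
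> 2. Let $\beta^*$ minimize the Huber loss, whose derivative is the residual clipped to $[-3\theta,3\theta]$. If more than $t$ residuals exceed $2\theta$ in absolute value, return $\perp$.
> 3. Let $\beta_0$ be $\beta^*$ plus Gaussian noise of standard deviation $1/(200\sqrt{p+L})$ per coordinate. Put $J=\{i:|y_i-x_i^\top\beta_0|>\theta\}$ and $Z=\sum_{i\notin J}(y_i-x_i^\top\beta_0)^2$.
> 4. With independent noises, return $\perp$ unless $|J|+\mathrm{Lap}(1/\epsilon)\le L/\epsilon$, $Z+\mathrm{Lap}(\theta^2/\epsilon)\ge n/8$ and $Z+\mathrm{Lap}(\theta^2/\epsilon)\le2n$.
> 5. Return $J$ if the following holds, and $\perp$ otherwise:
> $$J\in\mathcal J,\qquad\|\hat\beta_{-J}-\beta_0\|\le\tfrac1{50},\qquad n/10\le\rho_{-J}\le3n.\tag{3}$$

The set $J$ is never published. Running Thin on $D_{-J}$ is now private but no longer exact. The correction rests on the following change of coordinates. Let $T=(\hat\beta,\rho)$ be the sufficient statistic of the *whole* dataset.

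**Lemma 3.1.** Let $X$ fit and fix $J\in\mathcal J$. Run Thin on $D_{-J}$ to get $z$, and let $a$ be the direction of the residual vector of $D_{-J}$. From this run one can compute a unit vector $\omega\in\mathbb R^m$ such that, under the model:

1. $(T,z)$, $\omega$ and $a$ are independent, and $\omega$ and $a$ are uniform on their spheres;
2. the law of $(T,z)$ is the same for every $J\in\mathcal J$;
3. $y=Y_J(T,z,\omega,a)$ for an explicit map $Y_J$ that does not involve $\beta$ or $\sigma$.

The vector $\omega$ is the direction of the part of the data that the output hides. When $J$ consists of $j$ outliers, $\omega$ almost always lies in the set
$$\Omega_j=\{\omega:\omega_1^2+\dots+\omega_j^2\ge4Lj/m\},$$
whose uniform measure $c_j$ is at most $e^{-jL}$ by (2). In particular, $\sum_{\emptyset\ne J\in\mathcal J}c_{|J|}\le\sum_{j\ge1}(ne^{-L})^j$ is negligible.

> **Algorithm 3 (Exact release).**
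> 1. Run Select on $D$. If it returns $\perp$, refuse. Otherwise run Thin on $D_{-J}$ to get $z$ and $\omega$.
> 2. If $J\neq\emptyset$: refuse if $\omega\notin\Omega_{|J|}$. Also run Select on $X$ with fresh labels from $\mathcal N(0,I_n)$, and refuse unless it returns $\emptyset$.
> 3. If $J=\emptyset$: choose at most one nonempty $J'\in\mathcal J$, each with probability $c_{|J'|}$. If one is chosen, draw $\omega'$ uniformly from $\Omega_{|J'|}$ and a uniform residual direction $a'$ for $X_{-J'}$. Run Select on $X$ with labels $Y_{J'}(T,z,\omega',a')$, and refuse if it returns $J'$.
> 4. Return $z$.

**Theorem 3.2.** Algorithm 3 has the following properties.

1. If $D'$ is $D$ with one row added and both designs fit, then the outputs on $D$ and $D'$ are close, whatever the labels.
2. Under the model on a design that fits, the refusal probability is negligible and does not depend on $(\beta,\sigma)$. Given no refusal, $b\sim\mathcal N(\beta,\sigma^2H^{-1})$ and $v\sim\sigma^2\chi^2_f$, independently.

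For example, take $X$ to be a column of ones, $r=n-2t-1\ge2$, $H=r$ and $f=r-1$. Then $(b,v)$ are the sample mean and centered sum of squares of $r$ Gaussian observations. So $n$ samples from an unknown $\mathcal N(\beta,\sigma^2)$ privately yield $n-\tilde O(1/\epsilon^2)$ exactly i.i.d. samples from it, barring a refusal.

## 4 Exact OLS over Arbitrary Designs

We now privately find coordinates in which most rows fit, together with $H$ and $f$. This step never reads the labels, so it cannot disturb exactness. Given a public $B\ge1$, set
$$q=\lceil\log_2n\rceil+1,\quad R=\lceil2qp\ln(8B^2n^2)\rceil+1,\quad t=\big\lceil C_2\big(L^2\sqrt R/\epsilon+L^3/\epsilon^2\big)\big\rceil,\quad k=400\,tR.$$
If $k\ge n$ we return $\perp$, which loses at most $k$ rows. So assume $k<n$.

At time $j$ the algorithm holds a $(p+R)\times p$ matrix $\Phi_j$ and a subspace $V_j$. Initially $V_0=\mathbb R^p$, and $\Phi_0$ has top block $I/(2B)$ and zeros below. Put $u_j(x)=\|\Phi_jx\|^2$. Row $i$ is *alive* if $x_i\in V_j$ and $u_j(x_i)\le1$. Define $M_{-1}=0$ and
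$$M_j=\sum_{i\text{ alive}}u_j(x_i)^{q-1}(\Phi_jx_i)(\Phi_jx_i)^\top .$$
We track $M_j$ with a tree counter. For every dyadic interval $\{s+1,\dots,s'\}$ of times, the counter releases $M_{s'}-M_s$ at time $s'$, with independent $\mathcal N(0,L^2/\epsilon^2)$ noise in each entry. The estimate $\tilde M_j$ is the sum of the at most $L$ releases that partition $\{0,\dots,j\}$.

> **Algorithm 4 (Exact private OLS).**
> 1. For $j=0,\dots,R-1$:
>    - (a) If $e^\top\tilde M_je\ge21t$ for all unit vectors $e\in\Phi_jV_j$, go to step 3.
>    - (b) Otherwise take a unit $e\in\Phi_jV_j$ violating this. Obtain $\Phi_{j+1}$ by writing $e^\top\Phi_j/\sqrt q$ into row $p+j+1$.
>    - (c) Start from $V=V_j$. While some nonzero linear functional on $V$ is integer-valued on $\mathbb Z^p\cap V$ and has dual norm below $1$ for the norm $\sqrt{u_{j+1}}$, replace $V$ by its kernel. Call the result $V_{j+1}$.
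> 2. Return $\perp$.
> 3. Let the columns of $P$ be a $u_j$-orthonormal basis of $V_j$, and let $p'=\dim V_j$. Write each of the $n'$ alive rows as $x_i=P\bar x_i$. With $E$ a symmetric matrix of $\mathcal N(0,L/\epsilon^2)$ entries, set
> $$H=\sum\bar x_i\bar x_i^\top+E-4tI,\qquad f=\lfloor n'+\mathrm{Lap}(1/\epsilon)\rfloor-2p'-4t.$$
> 4. Return $\perp$ unless $H\succ0$, $f\ge1$ and the rows $\bar x_i$ fit. Run Algorithm 3 on the rows $(\bar x_i,y_i)$, and return $\perp$ if it refuses. If it returns $(b,v)$, draw a uniform unit vector $\xi\in\mathbb R^f$ and return
> $$\tilde X=\begin{pmatrix}H^{1/2}P^\top\\0_{f\times p}\end{pmatrix},\qquad\tilde y=\begin{pmatrix}H^{1/2}b\\ \sqrt v\,\xi\end{pmatrix}.$$

**Theorem 4.1 (Main theorem).** After rescaling $\epsilon$ by a constant, Algorithm 4 is $(\epsilon,\delta)$-differentially private on all inputs and exact on every $X\in\mathbb R^{n\times p}$. If $X$ has integer entries and row norms at most $B$, then under the model, with probability at least $1-\nu$, it loses at most
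$$k=O\left(\Big(\frac{(p\log(Bn))^{3/2}}{\epsilon}+\frac{p\log(Bn)}{\epsilon^2}\Big)\log^4\frac n{\delta\nu}\right)$$
rows.

Without step 1(c), privacy and exactness still hold. The same loss bound then holds for every real $X$ with row norms at most $B$ such that $\det(X_S^\top X_S)\ge1$ whenever $|S|\ge n-k$.

The second version covers every integer design with row norms at most $B$ that keeps full rank after any $k$ deletions. It uses polynomially many arithmetic operations, eigendecompositions, and evaluations of and draws from standard distributions, plus at most two Huber regressions. Step 1(c) adds shortest-vector computations on public lattices, for which known algorithms take time exponential in $p$.

**Corollary 4.2.** Condition on any $\tilde X$ of rank $p$ with $r>p$ rows. Let $\tilde\beta$ and $\tilde\sigma^2$ be the usual OLS estimates from the release. Under the model,
$$\frac{\tilde\beta_j-\beta_j}{\tilde\sigma\sqrt{(\tilde X^\top\tilde X)^{-1}_{jj}}}\sim T_{r-p}$$
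for every $j$. Likewise, all textbook $F$-tests, confidence ellipsoids and prediction intervals have their nominal levels.

This is immediate from exactness.

**Rejecting the Null Hypothesis.** The set $S$ in the proof of Theorem 4.1 does not depend on the labels. Shrink it to exactly $n-k$ rows, and suppose $X_S$ has rank $p<n-k$. On the event of the theorem, the release has at least as many degrees of freedom as $X_S$, and $(\tilde X^\top\tilde X)^{-1}_{jj}\le(X_S^\top X_S)^{-1}_{jj}$ for all $j$. The power of the two-sided $t$-test increases with the degrees of freedom and the absolute noncentrality. So for every coordinate, level and effect size, the test on the release is at least as powerful as the non-private test on the design $X_S$.

## 5 Lower Bounds for Exact Releases

Both terms in the loss are necessary.

**Theorem 5.1.** There are constants $c,C>0$ such that the following holds for $n\ge Cp^2/\epsilon^2$, $\delta\le c\epsilon/\sqrt p$ and $\nu\le c$. Suppose an $(\epsilon,\delta)$-differentially private algorithm is exact on every $X\in\{-1,0,1\}^{n\times p}$, and on each of them loses at most $k$ rows with probability at least $1-\nu$. Then
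$$k\ge c\big(p^{3/2}/\epsilon+p/\epsilon^2\big).$$

In this range, Theorem 4.1 is therefore optimal up to logarithmic factors for $\sqrt p\le B\le\mathrm{poly}(n)$. We do not determine the dependence on larger $B$.

One might also hope to remove the refusals. No sample size and no finite $\epsilon$ allows this when $\delta<1/n$.

**Theorem 5.2.** Let $\epsilon$ be any finite number and let $\delta<1/n$.

1. Fix $x\in\mathbb R^n$ and let $y\sim\mathcal N(\beta x,I_n)$. No $(\epsilon,\delta)$-differentially private real-valued estimator $b$ satisfies
$$\lim_{s\to\infty}\ \sup_{\beta\in\mathbb R}\ \Pr[|b-\beta|\ge s]=0.\tag{4}$$
In particular, every such estimator has $\sup_\beta\mathbb E(b-\beta)^2=\infty$.
2. If an $(\epsilon,\delta)$-differentially private algorithm is exact on $X$, then $\tilde X$ is empty or zero with positive probability.

The threshold is sharp. Publishing one uniformly random row is $(0,1/n)$-private and exact, and it is always informative if $X$ has no zero row. Part 1 also contrasts with guarantees at a fixed confidence level, which can be made independent of the range of the mean (Karwa and Vadhan, 2018).

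## A Proof of Theorem 3.2

### A.1 Adding a Row with a Small Residual

**Lemma A.1.** Suppose $W\succeq H+tI$, $m\ge t$ and $\rho/N\in[\frac1{10},6]$. Let $D'$ be $D$ plus a row $(x,y_*)$ with $\|x\|\le1$ and $|y_*-x^\top\hat\beta|\le\theta+1$. Then the outputs of Thin on $D$ and $D'$ are close.

*Proof.* The Dirichlet law of squared coordinates on a sphere gives $(b,v)$ the density
$$\kappa(b,v)=\frac{\Gamma(N/2)}{\pi^{p/2}\Gamma(f/2)\Gamma(m/2)}\cdot\frac{v^{f/2-1}Q^{m/2-1}}{\rho^{N/2-1}\det G}\quad\text{on }\{v>0,\,Q>0\},$$
where $Q=\rho-v-\|G^{-1}(b-\hat\beta)\|^2$. We have
$$G^{-2}=H+H(W-H)^{-1}H,\qquad \det G^2=\frac{\det(W-H)}{\det H\det W}.$$
Completing the square shows that
$$Q=\min_\gamma\big\{\|y-X\gamma\|^2-(\gamma-b)^\top H(\gamma-b)\big\}-v,$$
with minimizer $\gamma^*=\hat\beta-(W-H)^{-1}H(b-\hat\beta)$. Put
$$e=y_*-x^\top\gamma^*,\quad e_0=y_*-x^\top\hat\beta,\quad\ell=x^\top(W-H)^{-1}x,\quad\ell_0=x^\top W^{-1}x,$$
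so that $\ell_0\le\ell\le1/t$. Adding the row increases $N$ and $m$ by one. By the rank-one update formula, it increases $Q$ by $e^2/(1+\ell)$ and $\rho$ by $e_0^2/(1+\ell_0)$. Hence, where $Q>0$,
$$\frac{\kappa'}{\kappa}=\frac{\Gamma(\frac{N+1}2)\Gamma(\frac m2)}{\Gamma(\frac N2)\Gamma(\frac{m+1}2)}\sqrt{\frac{Q(1+\ell_0)}{\rho(1+\ell)}}\cdot\frac{\big(1+\frac{e^2}{(1+\ell)Q}\big)^{(m-1)/2}}{\big(1+\frac{e_0^2}{(1+\ell_0)\rho}\big)^{(N-1)/2}}.\tag{5}$$

Let $\eta=\sqrt{L/t}$. We claim that w.h.p. under both laws,
$$Q/m=(\rho/N)(1+O(\eta)),\qquad e-e_0=O(\eta).\tag{6}$$
Under $\kappa$ we have $Q=\|g_3\|^2$ and $e-e_0=w^\top g_1$, where $w=GH(W-H)^{-1}x$. Since $\|w\|^2=\ell-\ell_0\le1/t$, (1) gives (6).

Under $\kappa'$ the same argument applies to the quantities of $D'$. Its two residuals at the new row are $e/(1+\ell)$ and $e_0/(1+\ell_0)$, so $e-e_0=O(\eta+\theta/t)=O(\eta)$. The increments of $Q$ and $\rho$ are then $O(\theta^2)$, and $\theta^2/t=O(\eta^2)$. This gives (6) again.

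On (6), the gamma factor in (5) is $\sqrt{N/m}\,(1+O(1/t))$, so its product with the square root is $1+O(\eta)$. The numerator and denominator of the last fraction each have logarithm $Ne_0^2/(2\rho)+O(\theta^2\eta)$. Thus $|\ln(\kappa'/\kappa)|=O(\theta^2\eta)=O(L^{3/2}/\sqrt t)=O(\epsilon)$. ∎

### A.2 The Selection Rule

**Lemma A.2.** On designs that fit, Select has the following properties.

1. Its output law is unchanged by $y\mapsto cy+X\gamma$, for $c>0$ and $\gamma\in\mathbb R^p$.
2. Under the model it returns $\emptyset$ w.h.p.
3. Let its *certificate* be $(s,\beta_0)$ when it returns a set, and $\perp$ otherwise. The certificates on $D$ and on $D$ plus one row are close.

*Proof.* (1) The block variance estimates are multiplied by $c^2$. Since $U$ is uniform, $s$ is multiplied by $c$ in law. In units of $s$, the remaining decisions depend only on residuals. We show below that a minimizer passing step 2 is unique, so the choice of minimizer does not matter.

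(2) Since $n\ge t(p+1)$, w.h.p. every block has more than $p$ rows by a large multiple of $L$, and all block estimates lie in $[0.9\sigma^2,1.1\sigma^2]$. At most two bins get votes, so step 1 succeeds w.h.p., with $s^2\in[0.9\sigma^2,4.4\sigma^2]$.

In units of $s$, w.h.p. all OLS residuals are at most $\theta/2$ and $\rho\in[0.2n,1.2n]$. So $\beta^*=\hat\beta$. The noise in step 3 has norm at most $1/100$ w.h.p. Hence $J=\emptyset$ and $\rho\le Z\le\rho+n/10^4$. Since $\theta^2L/\epsilon\le n/100$, steps 4 and 5 pass w.h.p.

(3) The added row changes one vote. A bin that is empty for one dataset has count at most $1$ for the other, and then exceeds $K/4$ with negligible probability. The other counts are protected by the Laplace noise. So the outputs of step 1 are close. Fix $s$.

Call a dataset *calm* if some Huber minimizer $\beta^*$ has at most $t$ residuals above $2\theta$. On the ball of radius $\theta$ around $\beta^*$, all but $t$ rows then lie in the quadratic part of the loss. Since $W\succeq2tI$, the loss is $t$-strongly convex there, and $\beta^*$ is unique. After adding or removing a row, the loss is $(t-1)$-strongly convex on that ball, and its gradient at $\beta^*$ has norm at most $3\theta$. By convexity, all its minimizers lie within $3\theta/(t-1)$ of $\beta^*$.

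Consider the variant of Select that omits the refusals in steps 2 and 5. Suppose one of the two datasets is calm. Then step 3 is a Gaussian mechanism with enough noise, because $t\gtrsim L\sqrt{p+L}/\epsilon$. Given $\beta_0$, step 4 consists of three Laplace mechanisms. So the certificates are close. On a dataset that is not calm, w.h.p. $|J|>t$ and step 4 refuses. So the certificates are also close if neither dataset is calm, and restoring the refusal in step 2 has negligible effect.

It remains to show that step 5 refuses with negligible probability on any input. If step 4 passes, then outside a negligible event,
$$\|\beta_0-\beta^*\|\le\tfrac1{100},\qquad |J|\le2L/\epsilon,\qquad Z\in[0.115n,2.01n].$$
The rows outside $J$ are then unclipped at $\beta^*$. The first-order condition gives $\|W_{-J}(\hat\beta_{-J}-\beta^*)\|\le3\theta|J|$, so $\|\hat\beta_{-J}-\beta^*\|\le3\theta|J|/t\le1/100$. Finally,
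$$0\le Z-\rho_{-J}\le n\|\hat\beta_{-J}-\beta_0\|^2\le n/2500.$$
Thus (3) holds. ∎

### A.3 The Hidden Direction

*Proof of Lemma 3.1.* Let $j=|J|$. Split $\mathbb R^n$ orthogonally into three parts: the column space of $X$, the residual space of $D_{-J}$ (padded with zeros on $J$), and their $j$-dimensional complement. Let $h\in\mathbb R^j$ be the coordinates of $y$ in a fixed orthonormal basis of the last part. Then $\rho=\rho_{-J}+\|h\|^2$.

The linear map $y\mapsto\hat\beta_{-J}-\hat\beta$ vanishes on the first two parts, so it equals $Ah$ for some matrix $A$. Comparing covariances gives $AA^\top=W_{-J}^{-1}-W^{-1}$.

Let $(g_1,g_2,g_3)$, with $g_3\in\mathbb R^{m-j}$, be the vector drawn by Thin on $D_{-J}$. With $G_J=(H^{-1}-W_{-J}^{-1})^{1/2}$,
$$b-\hat\beta=Ah+G_Jg_1,\qquad AA^\top+G_J^2=G^2 .$$
So $G^{-1}[A\ \ G_J]$ has orthonormal rows. Complete it to a fixed orthogonal matrix $O$ and write $O(h,g_1)=(g_1',h')$. Define $\omega$ as the direction of $(h',g_3)\in\mathbb R^m$. Then
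$$b=\hat\beta+Gg_1',\qquad v=\|g_2\|^2,\qquad\rho=\|g_1'\|^2+\|g_2\|^2+\|(h',g_3)\|^2.\tag{7}$$

Under the model, $\hat\beta$, $a$ and $(g_1',g_2,h',g_3)\sim\mathcal N(0,\sigma^2I_N)$ are independent. The formulas (7) do not involve $J$ or $\omega$. This proves parts 1 and 2.

For part 3, (7) recovers $g_1'$ and $\|(h',g_3)\|$ from $(T,z)$. Then $\omega$ gives $h'$, and $O^{-1}$ gives $h$. The three components of $y$ are $X\hat\beta$, $\sqrt{\rho-\|h\|^2}\,a$, and the vector with coordinates $h$. ∎

**Lemma A.3.** Take any dataset whose design fits. If Select returns $J\ne\emptyset$, then $\omega\in\Omega_{|J|}$ w.h.p. over the coins of Thin.

*Proof.* Work in units of $s$, which does not affect $\omega$. By (3), each entry of $d=y_J-X_J\hat\beta_{-J}$ has absolute value at least $\theta-\frac1{50}$. The update formula for the residual sum of squares gives
$$\|h\|^2=d^\top(I+X_JW_{-J}^{-1}X_J^\top)^{-1}d\ge\frac{\|d\|^2}{1+j/t}\ge\frac{j\theta^2}2 .$$
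We have $W_{-J}\succeq(W+H)/2$. The matrix inverse is operator decreasing and operator convex, so $W_{-J}^{-1}\preceq(W^{-1}+H^{-1})/2$. That is, $AA^\top\preceq G^2/2$.

Write $h'=O_{21}h+O_{22}g_1$. By orthogonality,
$$\|O_{21}h\|^2=\|h\|^2-\|G^{-1}Ah\|^2\ge j\theta^2/4.$$
By (1) and (3), w.h.p. $\|O_{22}g_1\|=O(\sqrt{jL})$ and $\|g_3\|^2\le12m$, with constants that do not depend on $C_1$. For large $C_1$ this gives $\|h'\|^2\ge j\theta^2/16$, and so
$$\frac{\|h'\|^2}{\|h'\|^2+\|g_3\|^2}\ge\min\Big\{\frac12,\frac{j\theta^2}{384m}\Big\}\ge\frac{4Lj}m .$$
The last step uses $m\ge2t\ge8Lj$. ∎

### A.4 Completing the Proof

*Privacy.* On every input whose design fits, the refusals in steps 2 and 3 of Algorithm 3 have negligible probability. This follows from Lemma A.3, Lemma A.2(2) and the bound on $\sum_Jc_{|J|}$. So we may ignore them.

By Lemma A.2(3), the certificates on $D$ and $D'$ are close. A certificate other than $\perp$ satisfies (3) for the dataset that produced it, so w.h.p. it satisfies (3) for both. Fix such a certificate. The two sets $J$ agree on the common rows. If the added row is removed, Thin receives identical inputs. Otherwise its residual at $\hat\beta_{-J}$ is at most $\theta+\frac1{50}$ in units of $s$, and Lemma A.1 applies to $D_{-J}$. Composition proves part 1.

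*Exactness.* Let $\pi_J(y)$ be the probability that Select returns $J$ on labels $y$. By Lemma A.2(1), $\pi_\emptyset(y)$ depends only on the direction of the residual vector. So $\pi_0=\mathbb E\,\pi_\emptyset(y)$ does not depend on $(\beta,\sigma)$. By Lemma A.2(2), $1-\pi_0$ is negligible.

Let $\mu$ be the common law of $(T,z)$ in Lemma 3.1. For nonempty $J\in\mathcal J$, and with $\omega,a$ independent and uniform, define
$$\varphi_J(T,z)=\mathbb E_{\omega,a}\big[\mathbf 1\{\omega\in\Omega_{|J|}\}\,\pi_J(Y_J(T,z,\omega,a))\big],\qquad\varphi=\sum_{J\neq\emptyset}\varphi_J .$$
We compute the sub-probability law of $(T,z)$ on the runs that do not refuse.

- **Runs that select $J\ne\emptyset$.** Given $y$, the coins of Select and Thin are independent. So these runs are the fixed-$J$ experiment of Lemma 3.1, weighted by $\pi_J(y)$. The test on $\omega$ leaves the measure $\varphi_J\,\mu$. The fresh run of Select multiplies it by $\pi_0$.
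- **Runs that select $\emptyset$.** The residual direction is independent of $(T,z)$, so these runs have measure $\pi_0\,\mu$. Given $(T,z)$, step 3 refuses with probability
$$\sum_{J'\neq\emptyset}c_{|J'|}\,\mathbb E\big[\pi_{J'}(Y_{J'}(T,z,\omega,a))\mid\omega\in\Omega_{|J'|}\big]=\varphi(T,z).$$
This leaves $\pi_0(1-\varphi)\,\mu$.

The total is $\pi_0\varphi\,\mu+\pi_0(1-\varphi)\,\mu=\pi_0\,\mu$. So the algorithm answers with probability $\pi_0$, and given that it answers, $z$ has the target law. ∎

## B Proof of Theorem 4.1

### B.1 Privacy and Exactness

Fix any sequence of counter outputs and any row $x$. Let $F_j$ be its contribution to $M_j$, with $F_{-1}=0$. The values $u_j(x)$ increase and the spaces $V_j$ decrease, so a row that dies stays dead.

Suppose $x$ is alive at times $s<s'$. The vector $\Phi_{s'}x$ extends $\Phi_sx$ by new coordinates, so
$$\langle F_s,F_{s'}\rangle=u_s^{q-1}u_{s'}^{q-1}u_s^2\ge\|F_s\|_F^2.$$
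Therefore
$$\|F_{s'}-F_s\|_F^2\le\|F_{s'}\|_F^2-\|F_s\|_F^2 .$$
This also holds for $s=-1$. Over one level of the tree these terms telescope to at most $1$, and the interval in which the row dies adds at most $1$. There are at most $L$ levels. So along every output sequence, replacing one row changes the released sums by matrices $\Delta_l$ with $\sum_l\|\Delta_l\|_F^2\le8L$.

The privacy loss of the counter is
$$\sum_l\Big(\frac\epsilon L\langle\Delta_l,\Xi_l\rangle+\frac{\epsilon^2}{2L^2}\|\Delta_l\|_F^2\Big),$$
where $\Xi_l$ is standard Gaussian and $\Delta_l$ is determined by earlier outputs. The first terms form a martingale that is sub-Gaussian with variance at most $8\epsilon^2/L$. The second terms sum to at most $4\epsilon^2/L$. So the loss is $O(\epsilon)$ w.h.p., in either direction. The rest of step 1 is post-processing, and step 3 consists of a Gaussian and a Laplace mechanism.

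The noise matrices can be drawn in advance. By the standard bound on the norm of a Gaussian matrix, w.h.p.
$$\max_j\|\tilde M_j-M_j\|\le\frac{L^{3/2}}\epsilon\big(2\sqrt{p+R}+\sqrt{2L}\big)\le t,\qquad\|E\|\le t,\qquad|\mathrm{Lap}(1/\epsilon)|\le t.\tag{8}$$
Write $\bar W=\sum\bar x_i\bar x_i^\top$. On (8),
$$\bar W-5tI\preceq H\preceq\bar W-3tI,\qquad n'-2p'-5t\le f\le n'-2p'-3t.\tag{9}$$
So whenever the public conditions $H\succ0$ and $f\ge1$ hold, the alive rows fit, and they still fit after one row is removed.

For two neighboring inputs and a fixed output of steps 1–3, each alive dataset is a common dataset plus at most one row. W.h.p. all three fit, or the public conditions fail. Two applications of Theorem 3.2(1) now prove privacy.

Steps 1–3 and the checks in step 4 do not read $y$. Given their outcome, the alive rows follow the model with coefficient vector $P^\top\beta$. By Theorem 3.2(2), the refusal probability does not depend on $(\beta,\sigma)$. Given no refusal, $H^{1/2}b\sim\mathcal N(H^{1/2}P^\top\beta,\sigma^2I)$ and $\sqrt v\,\xi\sim\mathcal N(0,\sigma^2I_f)$ are independent. This proves exactness. Nothing in this subsection needs step 1(c).

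### B.2 The Number of Lost Rows

Assume (8) and the hypotheses of either version of the theorem.

*Few rows die.* A functional used in step 1(c) takes an integer value of absolute value below $1$ on any integer $x\in V$ with $u_{j+1}(x)\le1$. So it vanishes on $x$. In both versions, then, a row is dead exactly when $u_j(x_i)>1$.

Let $\Psi_j=\sum_i\min\{1,u_j(x_i)\}^q$. Then $\Psi_0\le n4^{-q}\le1$. In one round,
$$u_{j+1}(x)-u_j(x)=(e^\top\Phi_jx)^2/q\le u_j(x)/q.$$
By the mean value theorem and $(1+1/q)^{q-1}\le2.72$,
$$\Psi_{j+1}-\Psi_j\le2.72\,e^\top M_je\le2.72\cdot22t\le60t .$$
Thus $\Psi_j\le61tR$ for all $j\le R$, and at most $61tR$ rows die.

*The loop stops, without step 1(c).* Each round multiplies $\det(\Phi_j^\top\Phi_j)$ by $1+1/q$. The alive set $S$ has at least $n-k$ rows and satisfies $\mathrm{tr}(\Phi_j^\top\Phi_jX_S^\top X_S)\le n$. The AM–GM inequality and $\det(X_S^\top X_S)\ge1$ give
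$$(2B)^{-2p}(1+1/q)^j\le n^p.$$
Hence $j\le2qp\ln(4B^2n)<R$ at every time reached.

*The loop stops, with step 1(c).* Let $\mathcal D$ be the covolume of $\Lambda=\mathbb Z^p\cap V$ in the current norm, with $\mathcal D=1$ if $V=\{0\}$. The dual lattice $\Lambda^*$ has covolume $1/\mathcal D$. We use Minkowski's theorem: a rank-$d$ lattice whose nonzero vectors have length at least $\lambda$ has covolume at least $(\lambda/\sqrt d)^d$.

Initially and after each step 1(c), all nonzero vectors of $\Lambda^*$ have length at least $1$. So $\mathcal D\le p^{p/2}$ at these times.

Initially $\mathcal D=(2B)^{-p}$. Step 1(b) multiplies $\mathcal D$ by $\sqrt{1+1/q}$ and leaves all nonzero dual vectors of length at least $1/\sqrt2$. Suppose step 1(c) then passes to a subspace $V'$ of codimension $d$. This multiplies $\mathcal D$ by the covolume of the rank-$d$ lattice of functionals in $\Lambda^*$ that vanish on $V'$. By Minkowski's theorem that factor is at least $(2p)^{-d/2}$. The codimensions sum to at most $p$, so
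$$(2B)^{-p}(1+1/q)^{j/2}(2p)^{-p/2}\le p^{p/2}.$$
Hence $j\le2qp\ln(8B^2p^2)<R$. In both versions the algorithm reaches step 3.

*A small set pays for the margin.* At the stopping time, put $w_i=u_j(x_i)^{q-1}\le1$ for the alive rows. Step 1(a) and (8) give $\sum w_i\bar x_i\bar x_i^\top\succeq20tI$. Treating the rows with $u_j<\frac12$ separately gives
$$\sum w_i\le2\Psi_j+1\le123tR.$$

Put each alive row into a set $S_1$ independently with probability $w_i$. By the matrix Chernoff bound, $\sum_{S_1}\bar x_i\bar x_i^\top\succeq10tI$ except with probability $p\,e^{-20t/8}<\frac12$. By Markov's inequality, $|S_1|\le246tR$ with probability at least $\frac12$. Fix an $S_1$ with both properties, and let $S$ be the alive rows outside $S_1$. Then $|S|\ge n-k$, and by (9),
$$H\succeq\sum_{i\in S}\bar x_i\bar x_i^\top+5tI\succ0,\qquad f\ge n-68tR\ge1 .$$
Therefore $\tilde X^\top\tilde X=PHP^\top\succeq X_S^\top X_S$ and $r\ge n-k$, unless Algorithm 3 refuses, which has negligible probability. Substituting the values of $R$ and $t$ gives the stated bound on $k$. ∎

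## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Take $\beta=0$ and $\sigma=1$, and write $H=\tilde X^\top\tilde X$.

**Lemma C.1.** If an algorithm is exact on $X$, then $H\preceq W$ almost surely. Given the release, $X^\top y-\tilde X^\top\tilde y\sim\mathcal N(0,W-H)$.

*Proof.* The likelihood ratio of the release, for coefficient vector $\gamma$ against $0$, is the conditional expectation of the likelihood ratio of $y$. By exactness,
$$\mathbb E\big[e^{\gamma^\top X^\top y-\gamma^\top W\gamma/2}\mid\tilde X,\tilde y\big]=e^{\gamma^\top\tilde X^\top\tilde y-\gamma^\top H\gamma/2}.$$
Almost surely this holds for all rational $\gamma$, and hence for all $\gamma$. So the conditional moment generating function of the difference is $e^{\gamma^\top(W-H)\gamma/2}$. Its logarithm is convex, which forces $W\succeq H$. ∎

*The term $p/\epsilon^2$.* Let $X$ contain $n_1=\lfloor n/p\rfloor$ copies of each standard basis vector, and zero rows otherwise. Losing at most $k$ rows implies $\mathrm{tr}(W-H)\le k$. By Lemma C.1 and Markov's inequality, there is a coordinate with the following property. If $\Sigma(y)$ is the sum of the labels in its group and $\zeta(y)$ is that coordinate of $\tilde X^\top\tilde y$, then
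$$\Pr[|\zeta(y)-\Sigma(y)|>\alpha]\le\nu+0.01\le0.06,\qquad\alpha=10\sqrt{k/p}.$$

Let $d=\lfloor1/\epsilon\rfloor$. Form $y'$ by flipping the signs of $d$ randomly chosen negative labels in the group, if there are that many. This shifts a $\mathrm{Bin}(n_1,\frac12)$ count by $d$ and leaves the magnitudes alone. For large $C$, the laws of $y$ and $y'$ are therefore within total variation $0.1$, and there are enough negative labels with probability at least $0.99$. Three facts follow.

- With probability at least $0.84$, $|\zeta(y')-\Sigma(y')|\le\alpha$.
- By group privacy, $|\zeta(y')-\Sigma(y)|\le\alpha$ with probability at least $0.94/e-d\delta\ge0.33$.
- With probability at least $0.95$, at least $d/2$ flipped labels exceed $0.02$ in magnitude, so that $\Sigma(y')-\Sigma(y)\ge0.02d$.

The three events have a common point. So $2\alpha\ge0.02d$, and $k=\Omega(p/\epsilon^2)$.

*The term $p^{3/2}/\epsilon$.* By the first bound, we may assume that $p$ exceeds a large constant. We use a tracing argument in the style of Dwork et al. (2015). Let $n_0=\lfloor c_1p^2/\epsilon^2\rfloor\ge p$ for a small constant $c_1$. Draw $n_0$ rows uniformly from $\{\pm1\}^p$ and let the others be zero.

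Put $Z=W-n_0I$. Then $\mathbb E\|Z\|_F^2=n_0p(p-1)$ and $\mathbb E\|Z\|_F^4\le3n_0^2p^4$. The standard bound for sub-Gaussian sample covariances gives $\|Z\|\le\lambda:=C_3\sqrt{n_0p}$, except with probability $2e^{-p}$, for an absolute constant $C_3$.

Let $\hat Z$ be nearest to $H-n_0I$ in trace norm among symmetric matrices of norm at most $\lambda$. Suppose $\|Z\|\le\lambda$ and at most $k$ rows are lost. Then $W-H$ is positive semidefinite with trace at most $kp$. So $\hat Z-Z$ has trace norm at most $2kp$, and $\langle Z-\hat Z,Z\rangle\le2kp\lambda$. Using Cauchy–Schwarz on the remaining event,
$$\mathbb E\langle\hat Z,Z\rangle\ge n_0p(p-1)-2kp\lambda-O\big(n_0p^2\sqrt{\nu+2e^{-p}}\big)\ge\tfrac12n_0p^2-2kp\lambda.\tag{10}$$

On the other hand, $\langle\hat Z,Z\rangle=\sum_{i\le n_0}A_i$, where $A_i=x_i^\top\hat Zx_i-\mathrm{tr}\hat Z$. Define $A_i'$ in the same way, but with $\hat Z$ computed after replacing $x_i$ by an independent copy. Then $\mathbb EA_i'=0$ and $\mathbb EA_i'^2\le2\lambda^2p$, and both variables are bounded by $2\lambda p$. Applying privacy to their positive and negative parts gives
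$$\mathbb EA_i\le2\epsilon\,\mathbb E|A_i'|+4\delta\lambda p\le7\epsilon\lambda\sqrt p.$$
So $\mathbb E\langle\hat Z,Z\rangle\le7C_3\sqrt{c_1}\,n_0p^2\le n_0p^2/4$. With (10), this gives $k\ge n_0p/(8\lambda)=\Omega(p^{3/2}/\epsilon)$. ∎

### C.2 Proof of Theorem 5.2

Suppose (4) holds. We build a private algorithm for the interior point problem of Bun et al. (2015) on an arbitrarily large domain $[K]$, and then apply a Ramsey argument in the manner of Alon et al. (2019).

Fix $\eta>0$ and put $c=\eta/\sqrt{\|x\|^2+1}$. Every nondegenerate Gaussian noise law is absolutely continuous with respect to $\mathcal N(0,I_n)$. So (4) remains true when the noise coordinates are given any fixed positive variances.

We can therefore choose scales $a_1<a_2<\cdots$ inductively with the following property. For every $z\in[l]^n$ and every $\beta$, if
$$y_i=\beta x_i+a_{z_i}\xi_i,\qquad\xi\sim\mathcal N(0,I_n),\tag{11}$$
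then $\Pr[|b-\beta|\ge ca_{l+1}]\le\eta$.

Define an algorithm $\mathcal A$ on $z\in[K]^n$. It draws $\beta\sim\mathcal N(0,a_K^2)$, generates $y$ by (11), and runs the estimator. It returns the largest $l\le K$ with $|b-\beta|\ge ca_l$, or $0$ if there is none. Each $z_i$ affects one row, so $\mathcal A$ is $(\epsilon,\delta)$-private.

By construction, $\Pr[\mathcal A(z)>\max z]\le\eta$. The posterior law of $\beta$ given $y$ is Gaussian with variance at least $a_{\min z}^2/(\|x\|^2+1)$. So $\Pr[\mathcal A(z)<\min z]\le\eta$ as well.

Color each $(n+1)$-subset $Y$ of $[K]$ by the $n+1$ numbers $\Pr[\mathcal A(Y\setminus\{w\})\le w]$, $w\in Y$, rounded to multiples of $\eta$. Inputs to $\mathcal A$ are listed in increasing order. For large $K$, Ramsey's theorem gives a homogeneous set of size $n+3$. Within this set there are numbers $\gamma_0,\dots,\gamma_n$ such that
$$\big|\Pr[\mathcal A(z)\le w]-\gamma_i\big|\le\eta$$
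whenever $w\notin z$ exceeds exactly $i$ entries of $z$. In particular, $\gamma_0\le2\eta$ and $\gamma_n\ge1-2\eta$.

For each $i\in[n]$, label the homogeneous set as
$$z_1<\dots<z_{i-1}<w<z_i<w'<z_i'<z_{i+1}<\dots<z_n,$$
and let $z'$ be $z$ with $z_i$ replaced by $z_i'$. The interval $(w,w']$ has probability at least $\gamma_i-\gamma_{i-1}-2\eta$ under $\mathcal A(z)$, and at most $2\eta$ under $\mathcal A(z')$. By privacy, $\gamma_i-\gamma_{i-1}\le\delta+4e^\epsilon\eta$. Summing over $i$ gives
$$1-4\eta\le n(\delta+4e^\epsilon\eta).$$
Letting $\eta\to0$ gives $\delta\ge1/n$, a contradiction. Bounded mean squared error implies (4) by Markov's inequality, so part 1 follows.

For part 2, suppose $\tilde X$ is nonempty and nonzero almost surely. By Fubini's theorem there is a fixed $d\in\mathbb R^p$ with $\tilde Xd\ne0$ almost surely. Take the coefficient vector $\beta d$, with $\beta\in\mathbb R$ and $\sigma=1$, and set
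$$b=(\tilde Xd)^\top\tilde y\,/\,\|\tilde Xd\|^2.$$
By exactness, the law of $b-\beta$ does not depend on $\beta$. So $b$ satisfies (4) with $x=Xd$, contradicting part 1. ∎
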